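# How to safely keep only the top SHAP features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common use of SHAP is to keep the $k$ highest-ranked features of a model and drop the other $m=d-k$. Bhattacharjee, Frohnapfel and von Luxburg proved that a single feature can be dropped exactly when its SHAP value vanishes on the product of the marginal supports. Their robust version loses a factor $d^2$. It also replaces the data distribution by the product of its marginals, both inside SHAP and in the error.

We strengthen both theorems. Any set of features can be dropped exactly when the *signed sum* of its SHAP values vanishes. If this sum has mean absolute value $\epsilon$ on suitably spliced data rows, then the model is within $(c_k\ln m+O_k(1))\,\epsilon$ of a function of the kept features, where $c_k\le 2k5^{k-1}$ is explicit. This holds for the original SHAP values, under arbitrary dependence, and with the error measured on the data distribution. For fixed $k$ the logarithm is necessary, and $c_k$ is the best constant in the pointwise form of the bound. In the product setting we replace $d^2$ by the optimal factor $(k+1)/2$.

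The proofs rest on a structural fact: for every data distribution, the $d$ SHAP operators commute and can be diagonalized simultaneously.

**Keywords:** Interpretability, Shapley values, feature selection, functional decomposition, random partitions

## 1 Introduction

SHAP (Lundberg and Lee, 2017) splits a prediction $f(x)$ among the $d$ input features. Averaging the absolute values of these shares gives a ranking, and many studies then look only at its top.

Bhattacharjee, Frohnapfel and von Luxburg (2025), cited below as BFL, investigated whether this is sound for interventional SHAP. They showed that a relevant feature can have SHAP value zero on the whole support of the data distribution $\mu$. Their remedy is the *extended distribution* $\mu^*$, the product of the marginals of $\mu$. Their exact theorem (Theorem 6 there) says that $f$ ignores Feature $i$ on $\operatorname{supp}(\mu^*)$ if and only if $\phi_i(\mu,f,\cdot)$ vanishes on that set. Their robust theorem (Theorem 11 there) says that for $f$ with values in $[0,1]$, some $g$ that ignores Feature $i$ satisfies

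$$\int (f-g)^2\,d\mu^*\le d^2\int|\phi_i(\mu^*,f,x)|\,d\mu^*(x). \tag{1}$$

Inequality (1) concerns different SHAP values from those in the exact theorem, and it measures the error on scrambled data. It also treats one feature at a time, at a price that grows with the total number of features. Several of the applications surveyed by BFL, however, select a short list, for example 4 features out of 32. This leads to our question:

> *If the features outside a short list receive little SHAP mass, can the predictions on real data be made from the short list alone?*

### 1.1 Our Contributions

Let $K$ be the set of $k$ kept features and $T$ the set of $m$ discarded ones. We study the *residual* $\psi=\sum_{i\in T}\phi_i$.

In Section 3.2 we show that $T$ can be discarded if and only if $\psi$ vanishes on the extended support (Theorem 1). The exact theorem of BFL is the case $m=1$.

Section 3.3 contains our main result (Theorem 2). A small residual lets us discard $T$, with error under $\mu$ at most $C(k,m)$ times the aggregate residual. Here

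$$C(k,m)=c_kH_m+\binom{2k}{k},\qquad c_k=\sum_{u=1}^k u\binom ku\binom{2u}u,\qquad H_m=\sum_{s=1}^m\frac1s. \tag{2}$$

The SHAP values are computed with $\mu$ itself. Only the points over which they are averaged change: Algorithm 1 chooses blocks of features, and each block is overwritten from a fresh data row. Section 3.4 proves a matching lower bound.

In Section 3.5 we return to the setting of (1) and obtain the optimal factor $(k+1)/2$. Section 4 gives a finite-sample certificate.

---

**Algorithm 1: Sampling a pattern $\pi$ and a sign $\xi$**

1. Draw a nonempty $U\subseteq K$ and $s\in\{1,\dots,m\}$ with probability $\alpha(U,s)/C(k,m)$. With $u=|U|$, the weights are $\alpha(U,s)=\binom{2u}{u}u/s$, except that $\alpha(K,m)=\binom{2k}{k}d/m$.
2. Put $[d]\setminus U$ in a pool. While the pool has $r>s$ features, do the following.
   - If no block is open, open one by removing the smallest kept feature from the pool. If the pool has no kept feature, use a uniformly random one of its features.
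   - If a block is open, close it with probability $u/(u+r)$. Otherwise move a uniformly random feature from the pool into it.
3. Let $Q$ be the $s$ remaining features. If $Q$ meets $K$, *abort* and return $\pi=\emptyset$, $\xi=0$.
4. Start with an empty *root* $R$. Place the features of $U$ and then those of $Q$, each in increasing order. A feature joins $R$ with weight $|R|+1$, or a block $B$ created in this step with weight $|B|$. A feature of $U$ may also create a new block, with weight $u$.
5. Return the family $\pi$ of all blocks from Steps 2 and 4. If $R$ meets $T$, let $\xi=(-1)^b$, where $b$ is the number of blocks created in Step 4. Otherwise let $\xi=0$.

---

The algorithm uses neither $f$ nor $\mu$, and the sign is needed only in the proofs. In summary, we contribute:

- Exact and robust criteria for discarding many features at once. The robust one applies to the original SHAP values and the original data distribution.
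- The optimal dependence on the number of discarded features.
- An explicit simultaneous diagonalization of the SHAP operators under arbitrary dependence (Theorem 8).

### 1.2 Related Work

**Discarding features with SHAP.** BFL is the closest work. We take from it the extended support, the spaces of determined functions, and the view of SHAP as an operator. BFL triangularize the value operators by Lie's theorem. Those operators need not commute, but we show that their Shapley combinations do. Whitehouse et al. (2026) construct confidence intervals for aggregate SHAP values. Arenas et al. (2027) compare SHAP with local formal relevance on the uniform Boolean cube.

**Functional decompositions.** For independent features, the decomposition of Hoeffding (1948) diagonalizes SHAP; see Owen (2014) and Herren et al. (2022). Section 3.5 is a short consequence of this known fact. For dependent features, SHAP values are still sums of Harsanyi dividends (Bordt and von Luxburg, 2023), but the dividends are in general not eigenfunctions. The generalized functional ANOVA (Hooker, 2007; Ferrere et al., 2026) is a different decomposition, defined by orthogonality constraints. Janizek et al. (2021) and Baniecki et al. (2026) study attribution methods applied to attributions. We know of no earlier proof that SHAP operators commute for dependent features.

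**Tools.** Our eigenfunctions are multilinear versions of the polynomials of Faber (1903), attached to a transform of Markov–Krein type (Kerov, 1998). Steps 2 and 4 of Algorithm 1 adapt the Feller and Chinese restaurant constructions of Ewens partitions (Arratia et al., 2003). Such partitions also appear in the potential of the Shapley value (Casajus et al., 2024). We prove everything we need about these objects.

## 2 Preliminaries

### 2.1 Notation

Fix a distribution $\mu$ on $\mathbb R^d$ and let $\mathcal X=\operatorname{supp}(\mu^*)=\prod_j\operatorname{supp}(\mu_j)$. Fix a partition $[d]=K\sqcup T$ with $k=|K|\ge1$ and $m=|T|\ge1$. We write $C=C(k,m)$.

**Definition (Splicing).** A *pattern* $\pi$ is a possibly empty family of disjoint nonempty subsets of $[d]$, called *blocks*. Its *root* $R=R(\pi)$ is the set of features in no block. For $x\in\mathcal X$, the random point $x^\pi$ agrees with $x$ on $R$ and with $Z^B$ on each block $B$. The rows $Z^B\sim\mu$ are independent. We put $V_\pi f(x)=\mathbb E f(x^\pi)$.

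Let $F$ be the space of Borel functions $f:\mathcal X\to\mathbb R$ for which all these expectations converge absolutely. It contains all bounded Borel functions. Splicing twice is again a splicing, so products of the $V_\pi$ have the same form, and each $V_\pi$ maps $F$ to itself.

Let $F_S\subseteq F$ consist of the *$S$-determined* functions, those that depend only on $x_S$. We say that $T$ *can be discarded* if $f\in F_K$.

### 2.2 SHAP values and the residual

The interventional value operator is $v_Sf(x)=\mathbb E_{Z\sim\mu}f(x_S,Z_{S^c})$. Each $V_\pi$ is a product of value operators, so $f\in F$ is the integrability needed to compose them, as BFL do.

**Definition (SHAP operator).** Let $A$ be the set of features preceding $i$ in a uniformly random order of $[d]$. Then

$$\Phi_if(x)=\phi_i(\mu,f,x)=\mathbb E_A\big[v_{A\cup\{i\}}f(x)-v_Af(x)\big].$$

**Definition (Residual).** Put $\Psi=\sum_{i\in T}\Phi_i$. The *residual* of $f$ is $\psi=\Psi f$.

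If $f$ ignores Feature $i$, then $\Phi_if=0$. Hence $\Psi$ vanishes on $F_K$. Summing increments along an order gives

$$\psi(x)=f(x)-\mathbb E_\mu f-\sum_{j\in K}\phi_j(\mu,f,x).$$

So the residual can be computed from the SHAP values of the kept features.

## 3 Characterization of the SHAP Residual

### 3.1 A guarantee on scrambled data does not transfer to real data

Let $\omega$ be uniform on $[1,2]$, let $\sigma$ be an independent uniform sign, and let $\mu$ be the law of $(\omega,\sigma\omega)$. Take $f(x)=\mathbf 1\{x_1=x_2\}$.

Since $f=0$ almost everywhere under $\mu^*$, the right side of (1) is zero for $i=2$. On the data, however, $f=\mathbf 1\{\sigma=1\}$. Every function of $x_1$ therefore has mean absolute error at least $1/2$. A guarantee under $\mu$ needs a different aggregation.

### 3.2 A constant-zero residual allows to discard all features in $T$

**Theorem 1 (Discarding a set of features).** *For every $\mu$ and every $f\in F$, the following are equivalent.*

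1. *$f$ is $K$-determined on $\mathcal X$.*
2. *$\sum_{i\in T}\phi_i(\mu,f,x)=0$ for all $x\in\mathcal X$.*
3. *$\sum_{i\in T}\phi_i(\mu,f,\cdot)$ is $K$-determined on $\mathcal X$.*

Applying BFL's exact theorem to each discarded feature requires $m$ functions to vanish. Theorem 1 asks this only of their sum, so the SHAP values of relevant features can never cancel everywhere. The proof is in Section 5.1.

### 3.3 A small residual allows to discard features on the data distribution

Let $\nu$ be the law of $X^\pi$, where $X\sim\mu$ and $\pi$ is drawn independently by Algorithm 1. The *aggregate residual* is

$$\overline\psi=\int|\psi|\,d\nu\ \le\ \sum_{i\in T}\int|\phi_i(\mu,f,y)|\,d\nu(y).$$

**Theorem 2 (Main theorem).** *For every distribution $\mu$ and every $f\in F$ there is $g\in F_K$ such that*

$$|f(x)-g(x)|\le C(k,m)\;\mathbb E|\psi(x^\pi)|\qquad\text{for all }x\in\mathcal X,$$

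*where $\pi$ is drawn by Algorithm 1. In particular,*

$$\int|f-g|\,d\mu\le C(k,m)\,\overline\psi\qquad\text{and}\qquad \sup_{\mathcal X}|f-g|\le C(k,m)\sup_{\mathcal X}|\psi|.$$

The first constants are $c_1=2$, $c_2=16$ and $c_3=102$. From $u\binom ku=k\binom{k-1}{u-1}$ and $4^u/(2\sqrt u)\le\binom{2u}u\le4^u/2$ we get

$$2\sqrt k\,5^{k-1}\le c_k\le 2k\,5^{k-1},\qquad C(k,m)\le 2k\,5^{k-1}(2+\ln m).$$

If $f$ takes values in $[0,1]$, we may clip $g$ to $[0,1]$. The integral bound then also holds for the squared error. Integrating the pointwise bound against any other distribution on $\mathcal X$ gives a guarantee under that distribution, with the same $g$.

The theorem follows from the next lemma, which says that Algorithm 1 inverts $\Psi$ up to functions of the kept features.

**Lemma 3 (Inversion by splicing).** *Let $Lh(x)=C\,\mathbb E[\xi\,h(x^\pi)]$, with $(\pi,\xi)$ drawn by Algorithm 1. For every $h\in F$, both $h-L\Psi h$ and $h-\Psi Lh$ belong to $F_K$.*

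We prove the lemma in Section 5.2 and Appendix B.2.

**Proof of Theorem 2.** Take $g=f-L\Psi f$, which lies in $F_K$. Then $f(x)-g(x)=C\,\mathbb E[\xi\,\psi(x^\pi)]$, and $|\xi|\le1$. ∎

If only a few discarded features are changed, the dimension disappears from the bound. The proof is in Appendix A.1.

**Corollary 4 (Dimension-free effects).** *If $x,x'\in\mathcal X$ differ only in $r\ge1$ discarded features, then $|f(x)-f(x')|\le 2C(k,r)\sup_{\mathcal X}|\psi|$.*

### 3.4 The logarithm and its constant are optimal

**Theorem 5 (Lower bound).** *Fix $k$ and let $m\to\infty$. There are a distribution $\mu$ and Borel functions $f_1,f_2:\mathcal X\to[0,1]$ with $|\Psi f_1|,|\Psi f_2|\le 1/(2C(k,m))$ everywhere, such that every $g\in F_K$ satisfies*

$$\sup_{\operatorname{supp}(\mu)}|f_1-g|\ge\frac{1-o(1)}2,\qquad \int|f_2-g|\,d\mu\ge\frac{1-o(1)}{4k}.$$

Thus the best constant in the uniform bound of Theorem 2 is $(c_k+o(1))\ln m$. The bound under $\mu$ is asymptotically optimal within a factor $2k$. No other aggregation distribution can do better, because the residual of $f_2$ is small at every point. In particular, both the logarithm in $m$ and the exponential rate $5^k$ are necessary.

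**Proof (Sketch); full proof in Appendix A.2.** We choose $\mu$ so that a spliced point reveals which coordinates came from the same row. For large $m$, the block sizes determine the sign $\xi$ with high probability. We then prescribe a residual that agrees with this sign, so that almost nothing cancels in $L$. ∎

### 3.5 The extended distribution removes the exponential factor

We now compute SHAP with $\mu^*$, as in (1). Stars mark the corresponding objects.

**Theorem 6 (Small $\mu^*$-residual allows to discard features).** *Let $f:\mathcal X\to[0,1]$ be Borel, and let $g=v_K^*f$.*

1. *We have*
$$\int(f-g)^2\,d\mu^*\le\frac{k+1}2\int|\psi^*|\,d\mu^*.$$
*The constant is optimal for all $k$ and $m$, even if $g\in F_K$ may be chosen freely.*

2. *For every $x\in\mathcal X$,*
$$|f(x)-g(x)|\le(1+2kH_m)\,\mathbb E|\psi^*(Y_x)|.$$
*Here $Y_x=x$ with probability $1/(1+2kH_m)$. Otherwise, draw $s\in[m]$ with probability $1/(sH_m)$ and resample the discarded features outside a uniform $s$-subset of $T$. With probability $1/2$, also resample one uniformly chosen kept feature. Features are resampled independently from their marginals.*

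For one discarded feature, Part 1 improves $d^2$ in (1) to $d/2$. For a short list of kept features it does not depend on $d$. Integrating Part 2 over $x\sim\mu$ gives a guarantee on the data. The proof is in Appendix A.3.

## 4 The SHAP Residual in the Finite Sample Setting

Let $f$ take values in $[0,1]$. To estimate $\psi(y)$, draw $Z\sim\mu$ and a uniform order of the features. Walk from $Z$ to $y$ by switching features in this order, and add the increments of $f$ at the discarded features. This sum is unbiased for $\psi(y)$.

The discarded features form at most $k+1$ runs in the order, and each run telescopes. So the sum needs at most $2k+2$ evaluations of $f$ and has absolute value at most $k+1$. Let $\widehat\psi(y)$ be the average of any fixed number of such sums.

**Theorem 7 (Finite-sample certificate).** *Fix $f$ and $K$. Draw $Y_1,\dots,Y_n\sim\nu$ independently, and let $\widehat\epsilon=\frac1n\sum_j|\widehat\psi(Y_j)|$, with fresh randomness in each term. With probability at least $1-\delta$, the function $g$ of Theorem 2 satisfies*

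$$\int|f-g|\,d\mu\le C(k,m)\left(\widehat\epsilon+(k+1)\sqrt{\frac{\ln(1/\delta)}{2n}}\right).$$

**Proof.** Jensen's inequality gives $\overline\psi\le\mathbb E|\widehat\psi(Y_1)|$. The variables $|\widehat\psi(Y_j)|$ are independent and lie in $[0,k+1]$. Apply Hoeffding's inequality and Theorem 2. ∎

The set $K$ may be chosen by any method, including the usual SHAP ranking, provided the choice is independent of these draws.

## 5 Technical Toolbox: Diagonalizing SHAP

### 5.1 The SHAP operators commute

For a pattern $\pi$ with root $R$ and a subfamily $\rho\subseteq\pi$, put

$$w(\pi)=\frac{|R|!\prod_{B\in\pi}(|B|-1)!}{(d-1)!},\qquad S_\rho=R\cup\bigcup_{B\in\rho}B.$$

**Definition (SHAP projections).** Let $P_\emptyset=v_\emptyset$. For $S\ne\emptyset$, let

$$P_S=\sum_\pi\ \sum_{\rho\subseteq\pi:\,S_\rho=S}(-1)^{|\rho|}\,|S|^{|\pi|-1}\,w(\pi)\,V_\pi. \tag{3}$$

Set $\lambda_i(S)=1/|S|$ if $i\in S$, and $\lambda_i(S)=0$ otherwise.

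**Theorem 8 (Simultaneous diagonalization).** *For every $\mu$, the following hold on $F$.*

1. ***Decomposition:*** *$\sum_SP_S=I$ and $P_S(F)\subseteq F_S$.*
2. ***Eigenvalues:*** *$\Phi_iP_S=\lambda_i(S)P_S$.*
3. ***Commutativity:*** *All the $\Phi_i$ and $P_S$ commute. Moreover $P_S^2=P_S$, and $P_SP_{S'}=0$ for $S\ne S'$.*

For example, when $d=2$,

$$P_{\{1\}}=v_{\{1\}}-v_{\{1\}}v_{\{2\}},\qquad P_{\{1,2\}}=I-v_{\{1\}}-v_{\{2\}}+2v_{\{1\}}v_{\{2\}}-v_\emptyset.$$

These are the Hoeffding projections if the two features are independent.

**Proof (Sketch); full proof in Appendix B.1.** Property 1 holds because a $p$-fold difference annihilates polynomials of degree $p-1$. For Property 2 it suffices to treat product functions. We collect these in a generating function on which $\Phi_i$ acts as a derivation, up to a total derivative. Property 3 follows because the eigenvalue vectors $\lambda(S)$ are distinct. ∎

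On the range of $P_S$ with $S\neq\emptyset$, the operator $\Psi$ is multiplication by $|S\cap T|/|S|$. Define

$$G=\sum_{S\subseteq K}P_S,\qquad J=\sum_{S\not\subseteq K}\frac{|S|}{|S\cap T|}P_S.$$

Then $G$ is a projection with range in $F_K$, and

$$J\Psi=\Psi J=I-G. \tag{4}$$

**Proof of Theorem 1.** Since $\Psi$ vanishes on $F_K$, Statement 1 implies Statement 2, which implies Statement 3. If $\Psi f\in F_K$, then $\Psi^2f=0$. Hence $f-Gf=J^2\Psi^2f=0$, and $f\in F_K$. ∎

### 5.2 From the diagonalization to Algorithm 1

**Proof of Lemma 3 (Sketch); full proof in Appendix B.2.** Expand $J$ in the operators $V_\pi$. Patterns whose root misses $T$ produce functions in $F_K$ and can be dropped. For the others, the coefficient is a $|\pi|$-fold difference of $|S|^{|\pi|}/|S\cap T|$.

Polynomial terms cancel in this difference, so $|S|$ in the numerator can be replaced by $|S\cap K|\le k$. This cancellation is the reason that the cost depends mainly on the kept features. The remaining terms are $C$ times the signed output probabilities of Algorithm 1. ∎

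## 6 Discussion

The price of discarding features by SHAP is governed by how many are kept. With the original SHAP values it is exponential in $k$ and logarithmic in $m$, and neither dependence can be removed. The guarantee is therefore most useful for short lists. For long lists, computing SHAP with $\mu^*$ reduces the price to $O(k\log(m+1))$ on the data.

Some questions remain. Our lower bound is for fixed $k$, and its averaged form leaves a gap of $2k$. It also concerns the signed residual. We do not know whether the logarithm persists under the stronger assumption that $\sum_{i\in T}|\phi_i|$ is small. Finally, Theorem 7 covers sampling of random orders and makes no claim about KernelSHAP.

## References

- M. Arenas, R. Rodriguez-Reveco and M. A. Schild. A spectral theory of explanations: Connecting SHAP values with formal explanations. arXiv:2612.40833, 2027.
- R. Arratia, A. D. Barbour and S. Tavaré. *Logarithmic Combinatorial Structures*. EMS, 2003.
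- H. Baniecki, P. Biecek and F. Fumagalli. The metagame of interpretability and meta-attributions. arXiv:2605.06295, 2026.
- R. Bhattacharjee, K. Frohnapfel and U. von Luxburg. How to safely discard features based on aggregate SHAP values. *COLT*, PMLR 291:280–314, 2025. arXiv:2503.23111.
- S. Bordt and U. von Luxburg. From Shapley values to generalized additive models and back. *AISTATS*, 2023.
- A. Casajus, Y. Funaki and F. Huettner. Random partitions, potential, value, and externalities. arXiv:2402.00394, 2024.
- G. Faber. Über polynomische Entwickelungen. *Math. Ann.* 57, 1903.
- B. Ferrere, N. Bousquet, F. Gamboa and J.-M. Loubes. A structural characterization of generalized functional ANOVA. arXiv:2605.18422, 2026.
- A. Herren, P. R. Hahn and R. Alcantara. Statistical aspects of SHAP: Functional ANOVA for model interpretation. arXiv:2208.09970, 2022.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
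- G. Hooker. Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *J. Comput. Graph. Statist.* 16, 2007.
- J. D. Janizek, P. Sturmfels and S.-I. Lee. Explaining explanations: Axiomatic feature interactions for deep networks. *JMLR* 22, 2021.
- S. Kerov. Interlacing measures. In *Kirillov's Seminar on Representation Theory*. AMS, 1998.
- S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
- A. B. Owen. Sobol' indices and Shapley value. *SIAM/ASA J. Uncertain. Quantif.* 2, 2014.
- J. Whitehouse, A. Sawarni and V. Syrgkanis. Statistical inference and learning for Shapley additive explanations (SHAP). arXiv:2602.10532, 2026.

## Appendix A. Proofs from Section 3

### A.1 Proof of Corollary 4

Let $D\subseteq T$ be the set where $x$ and $x'$ differ. Splice both points with the same pattern and the same rows. By Lemma 3,

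$$f(x)-f(x')=C\,\mathbb E\big[\xi\,\big(\psi(x^\pi)-\psi((x')^\pi)\big)\big].$$

The integrand vanishes if the run aborts or if $Q$ misses $D$. Given $(U,s)$ and no abort, symmetry makes $Q$ a uniform $s$-subset of $T$. Let $p_s$ be the probability that such a subset meets $D$. Since $\big(s\binom ms\big)^{-1}=\int_0^1t^{s-1}(1-t)^{m-s}dt$,

$$\sum_{s=1}^m\frac{p_s}s=\int_0^1\frac{1-(1-t)^r}t\,dt=H_r.$$

Thus $\sum_{U,s}\alpha(U,s)p_s\le c_kH_r+\binom{2k}k=C(k,r)$, which proves the claim. ∎

### A.2 Proof of Theorem 5

We first show that the pattern almost determines the sign.

**Lemma 9 (Decoding the sign).** *For fixed $k$ and large $m$, there is a function $\chi$ from patterns to $\{-1,1\}$ such that*

$$\delta_m:=\Pr(\xi\ne\chi(\pi))=O_k(\ln\ln m/\ln m).$$

**Proof.** Put $\ell=\ln m$ and $M=m/\ell^k$. Let $\chi(\pi)=(-1)^j$, where $j$ counts the blocks that meet $K$ and have size less than $M$. We exclude three events.

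(i) *The event $s+k\ge M$.* By the weights in Step 1, it has probability $O_k(\ln\ell/\ln m)$.

(ii) *An unbalanced block.* Let Step 2 continue until the pool is empty. The actual run is an initial segment of this longer run. A block opened from a pool of size $r$ has size $b\in[r]$ with probability

$$\frac u{u+r-b}\prod_{j=1}^{b-1}\frac{r-j}{u+r-j}=\frac u{u+r-1}\prod_{j=1}^{b-1}\frac{r-j}{u+r-j-1}\le\frac kr.$$

Call the block unbalanced if $\min(b,r-b)<r/\ell$. This has probability at most $k(2/\ell+1/r)$. The pool starts with at least $m$ features. The blocks opened by kept features come first, and there are fewer than $k$ of them. So, except with probability at most $k^2(2/\ell+1/M)$, none of them is unbalanced. Each then has size at least $M$, and at least $M$ features remain after the last one.

(iii) *Step 4 is reached and the root misses $T$.* The $j$th feature of $Q$ joins the root with conditional probability at least $1/(u+j)$. Given $(U,s)$, the event therefore has probability at most

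$$\prod_{j=1}^s\Big(1-\frac1{u+j}\Big)=\frac u{u+s}\le\frac ks.$$

Its overall probability is at most $k\,\mathbb E[1/s]=O_k(1/\ln m)$.

Outside these events, the actual run completes every block that meets $K\setminus U$, so it does not abort. Those blocks have size at least $M$. The blocks from Step 4 all meet $K$ and have size at most $k+s<M$. The root meets $T$. Hence $\xi=\chi(\pi)$. ∎

**Proof of Theorem 5.** Relabel so that $K=[k]$. Let $\omega$ be uniform on $[1,2]$ and $\sigma$ an independent uniform sign. Let $\mu$ be the law of the point $x(\omega,\sigma)$ whose kept coordinates equal $\omega$ and whose discarded coordinates equal $\sigma\omega$.

*Prescribing the residual.* For $y\in\mathcal X$, partition $[d]$ into classes according to $|y_j|$. For $t\in[1,2]$, let $R_t(y)=\{j:|y_j|=t\}$, and let $\pi_t(y)$ consist of the other classes. If $R_t(y)$ meets $T$, put

$$\eta_t(y)=\chi(\pi_t(y))\operatorname{sgn}(y_j),\qquad j=\min(R_t(y)\cap T).$$

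Otherwise put $\eta_t(y)=0$. Define the Borel functions $h_1(y)=\eta_1(y)$ and $h_2(y)=\eta_{y_1}(y)$. For $a=1,2$, let

$$f_a=\frac12+\frac{Lh_a}{2C}.$$

Since $|h_a|\le1$, these functions take values in $[0,1]$.

Negating all discarded coordinates preserves $\mu$. So each $V_\pi$ preserves the class of functions that are odd under this map. Both $h_a$ are odd. By Lemma 3, $h_a-\Psi Lh_a$ is then odd and $K$-determined, hence zero. Therefore $\Psi f_a=h_a/(2C)$, as required.

Now let $x=x(\omega,\sigma)$. Almost surely, the rows used in $x^\pi$ have distinct absolute values, all different from $\omega$. The classes of $x^\pi$ are then the blocks of $\pi$ and, if it is nonempty, the root.

*The first function.* Take $\omega=1$. Whenever $\xi\ne0$, we have $h_1(x^\pi)=\sigma\chi(\pi)$. Hence

$$f_1(x(1,1))-f_1(x(1,-1))=\mathbb E[\xi\chi(\pi)]\ge1-2\delta_m.$$

Both points lie in $\operatorname{supp}(\mu)$, and every $g\in F_K$ takes the same value at them. This gives the first bound.

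*The second function.* Let $\omega$ be arbitrary. If $\xi\ne0$ and $1\in R$, then $h_2(x^\pi)=\sigma\chi(\pi)$. If Feature 1 lies in a block $B$, then $h_2(x^\pi)$ is a function of $\pi$ times the sign of the row $Z^B$, and it has conditional mean zero. Thus

$$f_2(x(\omega,\sigma))=\frac{1+\sigma\gamma}2,\qquad\gamma=\mathbb E\big[\xi\chi(\pi)\mathbf 1\{1\in R\}\big].$$

Given $u$, Feature 1 belongs to $U$ with probability $u/k$. If so, and if Step 4 is reached, it is placed first and joins the root with probability $1/(u+1)$. An abort has probability at most $\delta_m$. Since $u/(u+1)\ge1/2$,

$$\Pr(\text{no abort and }1\in R)\ge\frac1{2k}-\delta_m,\qquad\text{so}\qquad\gamma\ge\frac1{2k}-3\delta_m.$$

Every $g\in F_K$ is a function of $\omega$ on the data. Averaging over $\sigma$ gives $\int|f_2-g|\,d\mu\ge\gamma/2$. ∎

### A.3 Proof of Theorem 6

Let $E_j$ average over the $j$th marginal. The $E_j$ commute and are orthogonal projections in $L^2(\mu^*)$. The Hoeffding components

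$$f^S=\prod_{j\in S}(I-E_j)\prod_{j\notin S}E_j\,f$$

are therefore orthogonal, and they sum to $f$ at every point. We have $v_A^*f^S=\mathbf 1\{S\subseteq A\}f^S$. A feature of $S$ is the last of $S$ in a random order with probability $1/|S|$, so $\Phi_i^*f^S=\lambda_i(S)f^S$. Consequently,

$$f-g=\sum_{S\not\subseteq K}f^S,\qquad\psi^*=\sum_{S\not\subseteq K}\frac{|S\cap T|}{|S|}f^S.$$

*Part 1.* Each ratio in the last sum is at least $1/(k+1)$, and $\psi^*$ has mean zero. In $L^2(\mu^*)$ this gives

$$\frac{\|f-g\|^2}{k+1}\le\langle f,\psi^*\rangle=\Big\langle f-\frac12,\psi^*\Big\rangle\le\frac12\int|\psi^*|\,d\mu^*.$$

For optimality, take the uniform distribution on $\{-1,1\}^d$, fix $i\in T$, and let $f=\frac12(1+x_i\prod_{j\in K}x_j)$. Then $|\psi^*|=1/(2(k+1))$, and the smallest squared error over $F_K$ is $1/4$.

*Part 2.* Let $M_s$ be the average of $v^*_{K\cup Q}$ over the $s$-subsets $Q$ of $T$. If $t=|S\cap T|\ge1$, then $M_s$ multiplies $f^S$ by $\binom st/\binom mt$. Since

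$$\sum_{s=1}^m\frac1s\binom st=\frac1t\sum_{s=1}^m\binom{s-1}{t-1}=\frac1t\binom mt,$$

the operator $\sum_sM_s/s$ multiplies $f^S$ by $1/t$. The operator $\sum_{j\in K}(I-E_j)$ multiplies it by $|S\cap K|$. As $1+|S\cap K|/t=|S|/t$, we obtain

$$f-g=\psi^*+\sum_{j\in K}\sum_{s=1}^m\frac1s\,(M_s-E_jM_s)\,\psi^*.$$

The triangle inequality gives the claim. ∎

## Appendix B. Proofs from Section 5

We will use the following fact twice. Suppose $q(\rho)$ is a polynomial of degree less than $|\pi|$ in the indicators $\mathbf 1\{B\in\rho\}$, $B\in\pi$. Then

$$\sum_{\rho\subseteq\pi}(-1)^{|\rho|}q(\rho)=0, \tag{5}$$

because each monomial omits at least one indicator.

### B.1 Proof of Theorem 8

**Property 1.** Every pattern in (3) has its root inside $S$, so $P_S(F)\subseteq F_S$. With $p=|\pi|$, the coefficient of $V_\pi$ in $\sum_{S\ne\emptyset}P_S$ is

$$w(\pi)\sum_{\rho\subseteq\pi:\,S_\rho\ne\emptyset}(-1)^{|\rho|}|S_\rho|^{p-1}.$$

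For $p=0$ this is $d\cdot d^{-1}=1$, and $V_\pi=I$. For $p\ge1$, the sum over all $\rho$ vanishes by (5). The omitted term is present and nonzero only if $R=\emptyset$ and $p=1$, that is, if $\pi=\{[d]\}$. The coefficient is then $-1$, and it cancels against $P_\emptyset=V_{\{[d]\}}$.

**Property 2.** The case $S=\emptyset$ is clear. Fix $S$ with $n=|S|\ge1$. At a fixed $x$, the operator $\Phi_iP_S-\lambda_i(S)P_S$ is integration against a finite signed measure. Such a measure is zero if it vanishes on rectangles. So it suffices to treat $f(x)=\prod_jf_j(x_j)$ with bounded Borel factors. Write $f_A=\prod_{j\in A}f_j$.

We work in the commutative algebra

$$\mathcal A=\mathbb R[e_1,\dots,e_d]/(e_1^2,\dots,e_d^2),$$

with basis $e_A=\prod_{j\in A}e_j$. Expectations and the $\Phi_i$ act coefficientwise. The linear map $D_ie_A=\mathbf 1\{i\in A\}e_A$ satisfies the product rule. Put

$$a_i(x)=e_if_i(x_i),\qquad a=\sum_ia_i.$$

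Then $D_ia=a_i$ and $a^r=r!\sum_{|A|=r}e_Af_A$. For $Z\sim\mu$, we claim that

$$\Phi_i(a^r)(x)=\sum_{p+q=r-1}\mathbb E\big[(a_i(x)-a_i(Z))\,a(x)^p\,a(Z)^q\big]. \tag{6}$$

Compare the coefficients of $e_A$ with $|A|=r$. Both vanish if $i\notin A$. If $i\in A$, the right side gives

$$\sum_{B\subseteq A\setminus\{i\}}|B|!\,(r-1-|B|)!\;\mathbb E\big[(f_i(x_i)-f_i(Z_i))\,f_B(x)\,f_{A\setminus(B\cup\{i\})}(Z)\big].$$

In a random order, the features of $A$ that precede $i$ form the set $B$ with probability $|B|!(r-1-|B|)!/r!$. So the sum is $r!\,\Phi_if_A(x)$, which proves (6).

Introduce a formal variable $y$ and define

$$N(x)=(y-a(x))^{-1}=\sum_{r\ge0}a(x)^ry^{-r-1},\qquad\Lambda=y^n\exp\Big(-n\sum_{r\ge1}\frac{\mathbb E[a(Z)^r]}{r\,y^r}\Big).$$

By nilpotency, both are finite Laurent polynomials over $\mathcal A$. Equation (6) becomes

$$\Phi_iN(x)=N(x)\big(a_i(x)\,\mathbb E[N(Z)]-\mathbb E[a_i(Z)N(Z)]\big).$$

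Direct differentiation gives

$$\partial_y\Lambda=n\Lambda\,\mathbb E[N(Z)],\qquad D_i\Lambda=-n\Lambda\,\mathbb E[a_i(Z)N(Z)],\qquad D_iN=-a_i\,\partial_yN.$$

Since $\Lambda$ does not depend on $x$, these identities yield

$$n\,\Phi_i(\Lambda N)=a_iN\,\partial_y\Lambda+N\,D_i\Lambda=\partial_y(a_i\Lambda N)+D_i(\Lambda N).$$

A derivative in $y$ has no $y^{-1}$ term. Hence the coefficient $W$ of $e_Sy^{-1}$ in $\Lambda N$ satisfies $\Phi_iW=\lambda_i(S)W$.

Write $\rho\vdash A$ when $\rho$ is a set partition of $A$. Expanding the exponential gives

$$W(x)=\sum_{R\subseteq S}|R|!\,f_R(x)\sum_{\rho\,\vdash\,S\setminus R}(-n)^{|\rho|}\prod_{B\in\rho}(|B|-1)!\;\mathbb E f_B(Z).$$

Also $V_\pi f(x)=f_R(x)\prod_{B\in\pi}\mathbb Ef_B(Z)$. Splitting each pattern in (3) into its blocks inside and outside $S$, we find

$$P_Sf=W\cdot\frac1{n\,(d-1)!}\sum_{\rho'\,\vdash\,S^c}n^{|\rho'|}\prod_{B\in\rho'}(|B|-1)!\;\mathbb Ef_B(Z).$$

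This is a constant multiple of $W$, and Property 2 follows.

**Property 3.** Properties 1 and 2 give $\Phi_i\Phi_j=\sum_S\lambda_i(S)\lambda_j(S)P_S$, so the $\Phi_i$ commute. Likewise, $q(\Phi_1,\dots,\Phi_d)=\sum_Sq(\lambda(S))P_S$ for every polynomial $q$.

The vectors $\lambda(S)\in\mathbb R^d$ are distinct. Choose a polynomial $q_S$ that equals $1$ at $\lambda(S)$ and $0$ at the others. Then $P_S=q_S(\Phi_1,\dots,\Phi_d)$. It follows that all these operators commute and that $P_SP_{S'}=q_S(\lambda(S'))P_{S'}$. ∎

### B.2 Proof of Lemma 3

Call a pattern *active* if its root meets $T$. Expand $J$ by (3), and write $J=J_1+J_0$, where $J_1$ collects the active patterns. Then $J_0(F)\subseteq F_K$, so $\Psi J_0=0$. By (4),

$$h-J_1\Psi h=Gh+J_0\Psi h\in F_K,\qquad h-\Psi J_1h=Gh\in F_K.$$

It remains to prove that $J_1=L$.

**The coefficients of $J_1$.** Fix an active pattern $\pi$ with $p$ blocks. Put $u_\rho=|S_\rho\cap K|$ and $s_\rho=|S_\rho\cap T|\ge1$. The coefficient of $V_\pi$ is

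$$c(\pi)=w(\pi)\sum_{\rho\subseteq\pi}(-1)^{|\rho|}\frac{(u_\rho+s_\rho)^p}{s_\rho}=w(\pi)\sum_{\rho\subseteq\pi}(-1)^{|\rho|}\frac{u_\rho^{\,p}}{s_\rho}.$$

The second equality is trivial for $p=0$. For $p\ge1$ it follows from (5), since $((u+s)^p-u^p)/s$ is a polynomial of degree $p-1$. Terms with $u_\rho=0$ vanish, because $k\ge1$ forces $p\ge1$ in that case.

We group the other terms by the nonempty set $U=S_\rho\cap K$. A set $U$ occurs exactly when $R\cap K\subseteq U$ and no block meets both $U$ and $K\setminus U$. We then call $U$ *compatible* with $\pi$. The blocks split into three families:

- $\pi_1$, the blocks that meet $K\setminus U$;
- $\pi_2$, the blocks contained in $T$;
- $\pi_3$, the blocks that meet $U$.

Put $u=|U|$, $Q=T\cap S_{\pi_3}$ and $s=|Q|$. The subfamilies $\rho$ that belong to $U$ consist of $\pi_3$ and an arbitrary part of $\pi_2$. Using $1/j=\int_0^1t^{j-1}dt$, we get

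$$c(\pi)=\sum_{U\text{ compatible}}(-1)^{|\pi_3|}\,w(\pi)\,u^p\,I_U,\qquad I_U=\int_0^1t^{s-1}\prod_{B\in\pi_2}(1-t^{|B|})\,dt. \tag{7}$$

**The probabilities of Algorithm 1.** Consider a run that draws $U$, does not abort, and returns $\pi$. Then $U$ is compatible with $\pi$, and the run has the values of $s$ and $Q$ just defined. Step 2 creates $\pi_1\cup\pi_2$, Step 4 creates $\pi_3$, and $\xi=(-1)^{|\pi_3|}$.

Let $q_2$ and $q_4$ be the conditional probabilities of these outcomes of Steps 2 and 4. The weights $\alpha$ sum to $C$ by (2). So, by (7), it suffices to show that

$$\alpha(U,s)\,q_2\,q_4=w(\pi)\,u^p\,I_U. \tag{8}$$

*Step 4.* The total weight is $u+j$ when the $j$th feature of $U$ is placed. It is also $u+j$ when the $j$th feature of $Q$ is placed. The chosen weights multiply to $|R|!$ for the root and to $u(|B|-1)!$ for a block $B$. Hence

$$q_4=\frac{|R|!\;u^{|\pi_3|}\prod_{B\in\pi_3}(|B|-1)!}{\binom{2u}u\,(u+s)!}.$$

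If $(U,s)=(K,m)$, then Step 2 does nothing, so $q_2=1$ and $I_U=1/m$. Here $u+s=d$, and (8) follows from $\alpha(K,m)=\binom{2k}kd/m$.

*Step 2.* In every other case the pool starts with $d-u>s$ features. At each pool size $r=d-u-1,\dots,s+1$, exactly one decision is made about an open block. Closing it has probability $u/(u+r)$, and adding a specified feature has probability $1/(u+r)$. The denominators multiply to $(d-1)!/(u+s)!$. There are $|\pi_1|+|\pi_2|-1$ closings, since the last block ends when the step stops. Given its first feature, a block $B$ can be filled in $(|B|-1)!$ orders.

The blocks of $\pi_1$ come first, and their order and first features are forced. The uniform choices of first features for $\pi_2$ contribute

$$\sum_{\text{orders }B_1,\dots,B_b\text{ of }\pi_2}\ \prod_{j=1}^b\frac{|B_j|}{s+|B_j|+\dots+|B_b|}=s\,I_U.$$

To see this equality, give independent uniform marks in $[0,1]$ to the features of $Q$ and of the blocks of $\pi_2$. Rank these sets by decreasing largest mark. Both sides are the probability that $Q$ comes last. Therefore

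$$q_2=\frac{(u+s)!}{(d-1)!}\;u^{|\pi_1|+|\pi_2|-1}\;s\,I_U\prod_{B\in\pi_1\cup\pi_2}(|B|-1)!.$$

Multiplying the two probabilities gives

$$q_2q_4=\frac{s}{u\binom{2u}u}\,w(\pi)\,u^p\,I_U,$$

which is (8). Hence $J_1=L$. ∎
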